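# The Effects of Shared Noise on Truncation Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Truncation selection optimizes a quantile of a noisy fitness function when each individual is evaluated separately. This paper asks what it does when all copies of a genome share one evaluation per generation, as they do under common random numbers. We work without mutation and assume that every ranking of the genomes can occur. The winner is then random even in an infinite population. For two genomes, the chance of winning is the distribution function of a Bernoulli convolution whose parameter is the surviving fraction $\theta$. Our main result concerns two genomes that start with equal shares, the better one outranking the other with probability $p\in(1/2,1)$. Its chance of taking over equals $p$ for $\theta\le 1/2$ and tends to 1 as $\theta\to1$, but is *monotone on no subinterval* of $(1/2,p)$. For any number of genomes, pairwise comparisons determine whether a win probability is singular or absolutely continuous in the initial shares. We also show that the win probabilities of finite populations converge to these limits.

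**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; G.3 [Probability and Statistics]

**General Terms:** Theory

**Keywords:** Noisy optimization, truncation selection, common random numbers, Bernoulli convolutions

## 1. INTRODUCTION

When fitness is noisy, the selection rule helps decide what an evolutionary algorithm optimizes. Goschin, Littman and Ackley [7] made this precise in an infinite-population model. They showed that truncation selection, which keeps the best fraction $\theta$ of each generation, converges to the genome with the largest upper $\theta$-quantile of fitness.

Their argument depends on a convention that is easy to overlook: every copy of a genome receives its own random score. A common genome therefore displays its whole fitness distribution in each generation. Two ordinary implementation choices remove this property. One is to test the entire generation on the same random seed, so that comparisons are fair. The other is to evaluate each distinct genome only once per generation, so that no effort is spent on duplicates. In both cases, the copies of a genome survive or fail on the same score.

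In this paper, we ask which genome truncation selection then picks, and how the answer depends on $\theta$. A larger $\theta$ eliminates genomes more slowly and lets more evaluations influence the result. One would expect it to make the choice more reliable.

We show that this expectation fails at every scale. Suppose two genomes start with equal shares, there is no mutation, and the better genome wins each comparison with probability $p\in(1/2,1)$. In an infinite population, every subinterval of $(1/2,p)$ contains places where raising $\theta$ helps the better genome and places where it hurts, with unbounded slopes in both directions. The result rests on an exact description of the winner by a Bernoulli convolution. That description also has consequences for any number of genomes. For instance, if every ranking can occur and $\theta=(\sqrt5-1)/2$, all win probabilities have zero slope at almost every initial population.

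Section 2 defines the model, and Section 3 illustrates it on the Die4 game of [7]. Section 4 contains the infinite-population results. Section 5 carries them over to large finite populations.

## 2. SELECTION WITH SHARED EVALUATIONS

There are $n$ genomes. In generation $t=0,1,\dots$, each genome receives one score, which applies to all its copies. Scores of different genomes may be dependent, but the score vectors of different generations are independent and identically distributed. Ties between genomes are broken by a uniformly random order. Each generation thus produces a ranking $\sigma_t$, drawn from a fixed distribution $\pi$.

We assume throughout that **every ranking has positive probability**. This holds, for example, for independent scores with positive densities on a common interval. Let $h_{ij}\in(0,1)$ be the probability that $i$ is ranked above $j$.

An infinite population is a probability vector $w^t$ of shares. Truncation selection with $\theta\in(0,1)$ keeps the top mass $\theta$ and rescales it:

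$$w_i^{t+1}=\frac1\theta\min\Big\{w_i^t,\ \Big(\theta-\sum_{j\text{ above }i\text{ in }\sigma_t}w_j^t\Big)^+\Big\}.\tag{1}$$

As in the analysis of [7], there is no mutation or crossover. A genome is *eliminated* when its share reaches 0 and *wins* when its share reaches 1. We write $P_i(w)$ for the probability that $i$ wins from the initial population $w$.

## 3. DIE4: SHARED ROLLS

In Die4 [7], genome $T$ rolls a die until the total reaches at least $T$. It scores that total, unless a 4 appears first, in which case it scores zero. Its probability $a_T$ of a nonzero score satisfies

$$a_T=\tfrac16(a_{T-1}+a_{T-2}+a_{T-3}+a_{T-5}+a_{T-6}),\qquad a_T=1\text{ for }T\le0.$$

This gives $a_{10}\approx0.5420$ and $a_{16}\approx0.3967$. With separate evaluations, the quantile criterion prefers genome 16 to genome 10 at $\theta=0.1$, and reverses that preference at $\theta=0.5$.

Now let both genomes see the same rolls. Genome 16 has the higher score whenever it succeeds, and the two tie when both fail. Hence $p=h_{16,10}=a_{16}+(1-a_{10})/2\approx0.626$. Equation 1 gives the following probabilities that genome 16 wins.

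| Initial share of genome 16 | $1/4$ | $1/2$ | $3/4$ |
|---|---|---|---|
| $\theta=0.1$ | $0.626$ | $0.626$ | $0.626$ |
| $\theta=0.5$ | $0.391$ | $0.626$ | $0.860$ |

The second row consists of $p^2$, $p$ and $p+(1-p)p$. The quantiles no longer matter, and the initial shares do. We will see that, from equal shares, the probability approaches 1 as $\theta\to1$, yet is monotone on no subinterval of $(0.5,0.625)$.

## 4. INFINITE POPULATION ANALYSIS

It helps to undo the rescaling in Equation 1. Call $\theta^tw_i^t$ the *stock* of genome $i$. Generation $t$ removes the amount $(1-\theta)\theta^t$ from the stocks, starting at the bottom of $\sigma_t$ and moving up whenever a stock runs out. These amounts sum to 1. The winner is the last genome with stock left.

Call a sequence of rankings *typical* if every ranking appears in it infinitely often. Almost every sequence is typical.

**LEMMA 4.1.** (Takeover and stability)

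*(a) From any initial population, some genome almost surely wins.*

*(b) Fix a typical sequence. If $j$ is eliminated from $w$, then there is a generation by which it is eliminated from every initial population in a neighborhood of $w$.*

*(c) Each $P_i$ is continuous.*

PROOF. Choose $L$ with $\theta^L<1/n$. The genome with the largest share wins if it is ranked first in the next $L$ generations. This has probability bounded away from zero, which proves (a).

For (b), take a generation $t$, after the elimination of $j$, in which $j$ is ranked last. Equation 1 is continuous, so $j$ has share less than $1-\theta$ at generation $t$ from all nearby initial populations. That generation eliminates it.

By (a) and (b), the winner is almost surely constant near a given $w$. Dominated convergence gives (c). □

### 4.1 Two Genomes: Bernoulli Convolutions

For a finite or infinite binary word $b=b_0b_1\cdots$, define

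$$S_b(\theta)=(1-\theta)\sum_t b_t\theta^t .$$

Let $\nu_{\theta,p}$ be the distribution of $S_b(\theta)$ when the digits of an infinite word are independent and equal 0 with probability $p\in(0,1)$. This measure on $[0,1]$ is the *Bernoulli convolution* with parameter $\theta$ and bias $p$.

It has no atoms. To see this, choose $k$ with $\theta^k<1/2$ and condition on the digits whose positions are not multiples of $k$. The sum is an injective function of the remaining digits.

**THEOREM 4.2.** (Winner between two genomes) *Let genome 1 have initial share $x\in(0,1)$, and set $b_t=1$ exactly when it is ranked below genome 2 in generation $t$. Genome 1 wins if $S_b(\theta)<x$, and genome 2 wins if $S_b(\theta)>x$. In particular,*

$$P_1(x,1-x)=\nu_{\theta,h_{12}}([0,x]).$$

PROOF. Suppose $S_b(\theta)<x$. While genome 2 is present, genome 1 loses stock only in generations with $b_t=1$. These losses total at most $S_b(\theta)$, so it cannot be eliminated. If genome 2 were never eliminated, it would lose $1-S_b(\theta)>1-x$, which exceeds its stock. Thus genome 1 wins. The other case is symmetric, and equality has probability zero. □

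### 4.2 Varying the Threshold: Nowhere Monotone

Fix $p=h_{12}\in(1/2,1)$ and start from equal shares. The *reliability* of truncation selection is the probability that the better genome wins:

$$R(\theta)=\Pr\big(S_b(\theta)\le1/2\big).$$

It is continuous in $\theta$, because $S_b$ is continuous and $\nu_{\theta,p}$ has no atoms.

**THEOREM 4.3.** (Reliability of truncation selection)

*(a) $R(\theta)=p$ for $\theta\le1/2$.*

*(b) $1-R(\theta)\le\exp\big(-2(p-\tfrac12)^2\,\tfrac{1+\theta}{1-\theta}\big)$ for all $\theta$.*

*(c) Every open interval in $(1/2,p)$ contains points $\theta_-$ and $\theta_+$ such that, for some $c>0$ and all sufficiently small $\xi>0$,*

$$R(\theta_--\xi)\ge R(\theta_-)+c\,\xi^{\alpha_-},\qquad R(\theta_++\xi)\ge R(\theta_+)+c\,\xi^{\alpha_+},$$

*where $\alpha_\pm=\log p/\log\theta_\pm<1$. In particular, $R$ is monotone on no subinterval of $(1/2,p)$.*

The idea behind (c) is the following. At certain thresholds, a finite history $B$ followed by an unbroken run of victories for genome 1 ends in an exact tie. Changing $\theta$ by $\xi$ changes the outcome for continuations that begin with about $\log\xi/\log\theta$ victories. These have probability of order $\xi^{\log p/\log\theta}$, which is much larger than $\xi$ when $\theta<p$. The direction of the change depends on $B$. The main difficulty is to show that the other histories close to a tie cannot cancel it.

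We need two tools. The first is a theorem of Shmerkin.

**FACT 4.4.** ([16], Theorem 1.11 and Lemma 1.7) *Let $\theta\in(1/2,1)$. Suppose there is $A>1$ such that, for infinitely many $m$, the $2^m$ numbers $S_b(\theta)$, $b\in\{0,1\}^m$, are pairwise at least $A^{-m}$ apart. Then for each $\varepsilon>0$ there is $C$ such that $\nu_{\theta,\theta}(I)\le C|I|^{1-\varepsilon}$ for every interval $I$.*

Note that the bias here is $\theta$, not $p$. The cited theorem gives the $L^k$ dimension of this measure, for $k>1$, as

$$\min\Big\{1,\ \frac{\log(\theta^k+(1-\theta)^k)}{(k-1)\log\theta}\Big\}.$$

This equals 1 because $\theta^k+(1-\theta)^k\le\theta^{k-1}$. The cited lemma converts that into the bound on intervals.

The second tool is a standard estimate, which we prove for completeness.

**LEMMA 4.5.** (Small values of polynomials) *There are $C,\gamma>0$, depending only on $p$, such that every polynomial $f$ with coefficients in $\{-1,0,1\}$ and $f(0)\ne0$ satisfies*

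$$\operatorname{Leb}\{\theta\in[1/2,p]:|f(\theta)|<\varepsilon\}\le C\varepsilon^\gamma\qquad\text{for all }\varepsilon>0.$$

PROOF. Fix $p<r_1<r_2<1$. On $|z|\le r_2$ we have $|f|\le M=1/(1-r_2)$. By Jensen's formula, $f$ has at most $k$ zeros $z_j$ in $|z|\le r_1$, where $k\ge1$ is independent of $f$. Write $f=g\prod_j(z-z_j)$.

Then $|g(0)|\ge1$, and the maximum principle gives $|g|\le M'=M(r_2-r_1)^{-k}$ on $|z|\le r_2$. The function $\log(M'/|g|)$ is nonnegative and harmonic on $|z|<r_1$. Harnack's inequality therefore gives $|g|\ge c_0>0$ on $|z|\le p$, with $c_0$ independent of $f$.

For $\varepsilon<c_0$, the inequality $|f(\theta)|<\varepsilon$ forces $\theta$ to lie within $(\varepsilon/c_0)^{1/k}$ of some $z_j$. Take $\gamma=1/k$, and enlarge $C$ to cover the remaining $\varepsilon$. □

PROOF OF THEOREM 4.3. If $\theta\le1/2$, then $b_0=0$ implies $S_b\le\theta\le1/2$, and $b_0=1$ implies $S_b\ge1-\theta\ge1/2$. This proves (a). Part (b) is Hoeffding's inequality, since $S_b$ has mean $1-p$ and its squared weights sum to $(1-\theta)/(1+\theta)$.

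For (c), set

$$r=\frac{1-p}{p},\qquad \eta=\frac{1-p}{2},\qquad J=[-\eta,1+\eta].$$

Let $|b|$ denote the number of ones in a word $b$, and call $r^{|b|}$ its *weight*. A word of length $m$ occurs as the initial history with probability $p^mr^{|b|}$. It is *admissible* for a real number $y$, at a given $\theta$, if $y$ lies in the closed interval

$$I_b(\theta)=S_b(\theta)+\theta^mJ.$$

These intervals have length at most $2\theta^m$ and are nested as the word is extended. A concatenation $bb'$ is admissible for $y$ exactly when $b'$ is admissible for $(y-S_b(\theta))/\theta^m$.

The argument has three steps.

1. For $\theta$ in an open dense subset of $(1/2,p)$, the words that end in 1 and are admissible for $1/2$ have finite total weight.
2. Every open interval in $(1/2,p)$ contains a point $\theta_0$ at which exactly one word $B$ ending in 1 satisfies $S_B(\theta_0)=1/2$. The derivative $S_B'(\theta_0)$ is nonzero, and its sign can be prescribed.
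3. At a point with both properties, the continuations of $B$ determine the direction in which $R$ changes.

**1. The admissible words have finite total weight.**

Choose $K$ with $p^K(1+\eta)<\eta$. For $\theta\in(1/2,p)$, two observations follow from the definitions.

- (i) No word beginning with 1 is admissible for $y<\eta$, because $1-\theta-\theta\eta\ge\eta$.
- (ii) The word $0^K$ is not admissible for $y\ge\eta$.

Let $\gamma$ be as in Lemma 4.5, and let $H$ be binary entropy in nats. Choose $\delta\in(0,1/2)$ with $e^{2H(\delta)}p^\gamma<1$. Call a word of length $L\ge K$ *sparse* if it has at most $\delta L$ ones. We claim that, for almost every $\theta\in(1/2,p)$ and all sufficiently large $L$:

- **(S)** Sparse words of length $L$ that are admissible for the same point agree in their first $K$ letters.
- **(D)** For every $y$, the non-sparse words of length $L$ that are admissible for $y$ have total weight at most $(1-r)/2$.

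To prove (S), suppose that two words of length $L$ first differ at position $i<K$. Their sums differ by $(1-\theta)\theta^if(\theta)$, where $f$ is a polynomial as in Lemma 4.5. If their intervals meet, then

$$|f(\theta)|\le\frac{2p^{L-K}}{1-p}.$$

There are at most $e^{2H(\delta)L}$ pairs of sparse words. The set of $\theta$ at which (S) fails thus has measure $O\big((e^{2H(\delta)}p^\gamma)^L\big)$. This is summable in $L$, and the Borel–Cantelli lemma applies.

To prove (D), we first check the hypothesis of Fact 4.4. There are at most $3^m$ polynomials of degree less than $m$ in Lemma 4.5. Choose $A_0$ with $A_0^\gamma>3$. By Borel–Cantelli, for almost every $\theta$ and all large $m$, each of them has absolute value at least $A_0^{-m}$ at $\theta$. Distinct words of length $m$ then have sums at least $(1-\theta)\theta^mA_0^{-m}$ apart, as required.

Put $\rho=(1-\theta)/\theta$. With bias $\theta$, a prefix $b$ of length $L$ has probability $\theta^L\rho^{|b|}$. If $b$ is admissible for $y$, all its continuations have sums within $2\theta^L$ of $y$. Fact 4.4 therefore gives, uniformly in $y$,

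$$\sum_{b\in\{0,1\}^L:\ y\in I_b}\rho^{|b|}\le C'\theta^{-\varepsilon L}.$$

Since $\theta<p$, we have $r<\rho$. The total weight in (D) is consequently at most

$$C'\,(r/\rho)^{\delta L}\,\theta^{-\varepsilon L}.$$

For small enough $\varepsilon$, this tends to zero as $L\to\infty$, proving the claim.

Fix such a $\theta$ and $L$. There are finitely many intervals $I_b$ with $b\in\{0,1\}^L$, and their endpoints depend continuously on $\theta$. Any subfamily with empty intersection still has empty intersection after a small change of $\theta$. Hence (S) and (D) hold, with the same $L$, throughout a neighborhood of $\theta$. The union of these neighborhoods is our open dense set.

Now take any $\theta$ in that set. Let $W_m(y)$ be the total weight of the words of length at most $m$ that end in 1 and are admissible for $y$. Put $W_m=\sup_yW_m(y)$, which is finite. By (i), $W_m(y)=0$ for $y\le0$, and $W_m(y)\le W_m(y/\theta)$ for $0<y<\eta$. It therefore suffices to consider $y\ge\eta$.

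We divide the words counted by $W_m(y)$ into three classes.

- Words of length at most $L$ contribute at most $2^{L+1}$.
- Longer words whose first $L$ letters are not sparse contribute at most $\frac{1-r}{2}W_m$, by (D).
- Longer words whose first $L$ letters are sparse all share their first $K$ letters, by (S). Those letters include a 1, by (ii). These words contribute at most $rW_m$.

It follows that

$$W_m\le2^{L+1}+\tfrac{1+r}{2}W_m .$$

Thus $W_m\le2^{L+2}/(1-r)$ for every $m$, which completes Step 1.

**2. Unique ties occur densely, with both signs of the derivative.**

Let $U\subset(1/2,p)$ be an open interval, and pick a transcendental $\theta_1\in U$. The two maps $y\mapsto\theta_1y$ and $y\mapsto1-\theta_1+\theta_1y$ have images covering $[0,1]$. Hence some infinite word $b$ has $S_b(\theta_1)=1/2$. This word is not eventually constant, since otherwise $S_b$ would be a polynomial with integer coefficients and $\theta_1$ would be algebraic.

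The analytic function $S_b-1/2$ is nonzero at 0, so it is nonzero at some $\theta_2\in U$ with $\theta_2>\theta_1$. Flipping a sufficiently late digit preserves its sign at $\theta_2$. By choosing whether to flip a 0 or a 1, we can give it the opposite sign at $\theta_1$.

Complementing every digit replaces $S_b$ by $1-S_b$. We can therefore arrange a sign change in either direction. Finally, truncate the word late enough to preserve both signs, and delete trailing zeros. We obtain a finite word $B$, ending in 1, for which

$$Q_B(z)=2S_B(z)-1$$

changes sign between $\theta_1$ and $\theta_2$ in the prescribed direction.

For every word $B$ ending in 1, the polynomial $Q_B$ has leading coefficient $-2$ and constant term $\pm1$, and all its other coefficients are even. Eisenstein's criterion at 2, applied to the reversed polynomial, shows that $Q_B$ is irreducible over the rationals. Its roots are therefore simple. One of them, $\theta_0\in(\theta_1,\theta_2)$, has a derivative of the prescribed sign.

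If $B'$ also ends in 1 and $Q_{B'}(\theta_0)=0$, then $Q_B$ and $Q_{B'}$ are irreducible polynomials with a common root and the same leading coefficient. They are equal, so $B'=B$.

**3. The tied word determines the change in reliability.**

Apply Step 2 inside the open dense set of Step 1. Write $D=S_B'(\theta_0)\ne0$, and let $\ell$ be the length of $B$. Consider small $\xi$ with $D\xi<0$, so that

$$S_B(\theta_0+\xi)\le\tfrac12-\tfrac12|D\xi|.\tag{2}$$

We compare the outcomes at $\theta_0$ and $\theta_0+\xi$ on the same infinite history $b$.

The power series $S_b$ has coefficients in $\{-1,0,1\}$, so $|S_b'|\le\Lambda=(1-p)^{-2}$ on $[0,p]$. Let $m$ be the largest integer with $\eta\theta_0^m\ge\Lambda|\xi|$. As $\xi\to0$, we have $m\to\infty$, and $p^m$ is within constant factors of $|\xi|^{\log p/\log\theta_0}$.

If the two outcomes differ, then $|S_b(\theta_0)-1/2|\le\eta\theta_0^m$. The first $m$ letters of $b$ are therefore admissible for $1/2$ at $\theta_0$. Write them as $B'$ followed by zeros, where $B'$ is empty or ends in 1. This prefix has probability $p^mr^{|B'|}$.

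For each fixed $B'\ne B$, we have $S_{B'}(\theta_0)\ne1/2$. Padding $B'$ with zeros thus gives an admissible word for only finitely many $m$. By Step 1 and dominated convergence, all admissible prefixes other than $B0^{m-\ell}$ have total probability $o(p^m)$.

Histories beginning with $B0^{m-\ell}$ almost surely have $S_b(\theta_0)>1/2$. Genome 1 loses on them at $\theta_0$, so they can only increase its chance of winning.

Choose a fixed $k\ge1$ with $2\theta_0^{k-1}\Lambda/\eta\le|D|/2$. Because $m=O(\log(1/|\xi|))$, for small $\xi$ we have

$$(\theta_0+\xi)^{m+k}\le2\theta_0^{m+k}\le\tfrac12|D\xi|.$$

By (2), every history beginning with $B0^{m+k-\ell}$ has $S_b(\theta_0+\xi)\le1/2$. Therefore

$$R(\theta_0+\xi)-R(\theta_0)\ge p^m\big(p^kr^{|B|}-o(1)\big)\ge c\,|\xi|^{\log p/\log\theta_0}.$$

Choosing $D>0$ gives $\theta_-$, and choosing $D<0$ gives $\theta_+$. □

### 4.3 Many Genomes: Reduction to Pairs

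We now fix $\theta$ and vary the initial population. With three or more genomes, win probabilities can depend on the whole distribution of rankings. We show that their regularity depends only on the pairwise probabilities $h_{ij}$.

Fix a genome $i$. For $k\ne i$, a *segment* is obtained by fixing the shares of all genomes other than $i$ and $k$, and letting $s=w_i$ run from 0 to its largest possible value $a$. We will see that $P_i$ is nondecreasing on every segment. Call $P_i$ *singular* if, for each $k$, it has derivative zero almost everywhere on almost every segment. Call it *absolutely continuous* if, for each $k$, it is absolutely continuous on almost every segment.

**THEOREM 4.6.** (Reduction to pairs) *The function $P_i$ is singular if and only if all the measures $\nu_{\theta,h_{ij}}$, $j\ne i$, are singular. It is absolutely continuous if and only if all of them are absolutely continuous.*

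Intuitively, a small change in the initial population changes the winner only near a tie, and almost every segment meets only two-way ties.

PROOF. Theorem 4.2 covers $n=2$, so let $n\ge3$. There are four steps.

1. Each segment has a random switching point, whose distribution describes $P_i$.
2. Almost every segment almost surely contains no three-way tie.
3. The pairwise measures control the distribution of the switching point.
4. Each pairwise measure contributes to that distribution on some segments.

**1. There is a switching point.**

Fix the rankings. Suppose that $i$ wins from $w$, and that $w'_j\le w_j$ for all $j\ne i$. We check that these inequalities persist under Equation 1.

Since $i$ survives from $w$, every genome above it is kept in full in both populations. A genome $j$ below $i$ has at least as much mass above it in $w'$ as in $w$, since that mass is one minus the shares of $j$ and the genomes below $j$. In both cases, the new share of $j$ is no larger in $w'$. Thus $i$ also wins from $w'$.

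On a segment, let $s^*$ be the infimum of the shares from which $i$ wins, with $s^*=\infty$ if there are none. For $0<s<a$,

$$\Pr(s^*<s)\le P_i(s)\le\Pr(s^*\le s).$$

Since $P_i$ is continuous, the measure $dP_i$ on $(0,a)$ is the distribution of $s^*$ restricted to $(0,a)$, and it has no atoms.

**2. Three-way ties can be ignored.**

Fix the rankings again. Remove stock at unit speed as a clock $\tau$ runs from 0 to 1, using $\sigma_t$ on $[1-\theta^t,1-\theta^{t+1})$. Let $d_j$ be the time at which the stock of $j$ runs out. Then $d_j=1$ exactly when $j$ is never eliminated. The initial shares can be recovered from these times:

$$w_j=\Phi_j(d):=\operatorname{Leb}\big\{\tau<d_j:\ j\text{ is ranked lowest at time }\tau\text{ among }\{l:d_l>\tau\}\big\}.$$

The map $\Phi$ is Lipschitz on $[0,1]^n$. Indeed, changing one $d_l$ by $\varepsilon$ changes the set of remaining genomes for a duration of only $\varepsilon$.

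Populations from which three genomes survive forever lie in the image of finitely many $(n-3)$-dimensional faces of this cube. Segments are indexed by $n-2$ coordinates. Those that meet the image therefore form a null set.

The map $\Phi$ is also jointly continuous in $d$ and the sequence of rankings, so the corresponding set of pairs of a sequence and a segment is measurable. By Fubini's theorem, on almost every segment there is almost surely no point from which three genomes survive forever.

**3. The pairwise measures control the switching point.**

Take such a segment and a typical sequence with $0<s^*<a$. By Lemma 4.1(b), genome $i$ can neither win nor be eliminated from $s^*$, since either outcome would hold on both sides of $s^*$. By Step 2, almost surely exactly one other genome $j$ survives forever. Applying Lemma 4.1(b) again, there is a generation $t$ by which all genomes except $i$ and $j$ are eliminated, throughout a neighborhood of $s^*$.

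Given the first $t$ rankings, $w^t$ is a piecewise affine function of $s$ with finitely many pieces. Consider a piece on which only $i$ and $j$ can remain, and write the share of $i$ there as $\lambda(s)$. If $s^*$ lies in this piece, Theorem 4.2 forces

$$\lambda(s^*)=S_b(\theta),$$

where $b$ records when $i$ is ranked below $j$ from generation $t$ onward. The right side has distribution $\nu_{\theta,h_{ij}}$ and is independent of the first $t$ rankings. If $\lambda$ is constant, the equality has probability zero.

There are only countably many choices of $t$, the first $t$ rankings, $j$ and the piece. Hence $dP_i$ is bounded above by a countable sum of measures, each the image of some $\nu_{\theta,h_{ij}}$ under an invertible affine map. If all these measures are singular, so is $dP_i$. If all are absolutely continuous, so is $dP_i$.

**4. Every pairwise measure contributes.**

Fix $j\ne i$. Consider the segments from $j$ to $i$ on which the other genomes have total share less than $1-\theta$. These form a set of positive measure, and each has length $a>\theta$.

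Let $\sigma$ rank $i$ first and $j$ second. If $\sigma_0=\sigma$, only $i$ and $j$ can survive the first generation, and $i$ has share $\min\{s/\theta,1\}$. Conditionally on this event, $s^*$ has the distribution of $\theta X$, where $X\sim\nu_{\theta,h_{ij}}$.

Thus $dP_i$ is at least $\pi(\sigma)$ times a rescaled copy of $\nu_{\theta,h_{ij}}$. If $dP_i$ is singular or absolutely continuous, that copy has the same property. □

Known results on Bernoulli convolutions now apply to any number of genomes. Put $\theta_c(h)=h^h(1-h)^{1-h}$, which is at least $1/2$.

**COROLLARY 4.7.** (Dependence on the threshold)

*(a) If $\theta<\min_{j\ne i}\theta_c(h_{ij})$, then $P_i$ is singular. This includes every $\theta<1/2$.*

*(b) There is a set $E$ of Hausdorff dimension zero, independent of $n$ and $\pi$, such that $P_i$ is absolutely continuous whenever $\theta\notin E$ and $\theta>\max_{j\ne i}\theta_c(h_{ij})$.*

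*(c) At $\theta=(\sqrt5-1)/2$, every $P_i$ is singular.*

PROOF. The measure $\nu_{\theta,h}$ has dimension at most $H(h)/\log(1/\theta)$, so it is singular for $\theta<\theta_c(h)$ [17, Proposition 1.1]. Outside a zero-dimensional set of $\theta$ that does not depend on $h$, it is absolutely continuous for $\theta>\theta_c(h)$ [17, Theorem A].

At $\theta=(\sqrt5-1)/2$, Erdős [4] showed that the Fourier transform of $\nu_{\theta,1/2}$ does not tend to zero. The same holds for every bias, because each factor of the transform satisfies

$$|h+(1-h)e^{\mathrm i u}|^2=1-4h(1-h)\sin^2(u/2)\ge\cos^2(u/2).$$

An infinite convolution of discrete measures is either singular or absolutely continuous [12], so $\nu_{\theta,h}$ is singular. Apply Theorem 4.6 in each case. □

## 5. FINITE POPULATION COMPARISONS

Consider a population of $N$ individuals with shared evaluations and no mutation. The best $\mu$ survive, and each of the $N$ offspring independently copies a uniformly chosen survivor. This is the usual $(\mu,\lambda)$ scheme with $\lambda=N$.

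**THEOREM 5.1.** (Large populations) *Suppose $N\to\infty$, $\mu/N\to\theta\in(0,1)$, and the initial shares converge to $w$. Then the probability that genome $i$ wins converges to $P_i(w)$.*

PROOF. Use the same rankings for the finite and infinite populations. Condition on a typical sequence for which the infinite population has a winner $i$. The law of large numbers and the continuity of Equation 1 show that the finite shares converge in probability to $w^t$ at each fixed generation $t$.

For each $j\ne i$, choose a generation after $i$ has won in which $j$ is ranked last. With probability tending to 1, the finite population then has fewer than $N-\mu$ copies of $j$, and all of them are eliminated. So $i$ wins the finite run with conditional probability tending to 1. Averaging over the rankings completes the proof. □

**COROLLARY 5.2.** (Reversals in finite populations) *Fix $p\in(1/2,1)$, an open interval $U\subset(1/2,p)$ and an integer $k$. Start two genomes with $h_{12}=p$ from equal shares. For all sufficiently large even $N$, the probability that genome 1 wins falls and then rises at least $k$ times as $\mu$ increases with $\mu/N\in U$.*

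PROOF. Take $2k$ disjoint subintervals of $U$ in increasing order. By Theorem 4.3, we can choose two thresholds in each so that $R$ strictly decreases in the odd-numbered intervals and strictly increases in the even-numbered ones. By Theorem 5.1, these finitely many strict inequalities hold for large $N$. □

These results give no bound on the required population size. The reversals may also be very small, since the gain in Step 3 of the proof of Theorem 4.3 includes the probability of a particular history.

## 6. RELATED WORK

The closest work on selection is that of Goschin, Littman and Ackley [7], which supplies the question of what a rule optimizes, the infinite-population analysis with separate evaluations, and Die4. Goschin, Weinstein and Littman [8] obtained a related quantile result for the cross-entropy method. Ficici, Melnik and Pollack [5] found cycles and chaos under truncation selection when payoffs depend on the population. In our model, the rankings are independent of the population.

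Sharing random numbers between candidates is a standard device in policy search [14]. For selection proportional to fitness, it is classical that shared environmental noise replaces expected fitness by expected log fitness [13, 15]. Jamilov, Scheutzow and Wilke-Berenguer [11] studied random Volterra quadratic operators, a class that includes binary tournaments with shared rankings. We know of no earlier analysis of win probabilities under truncation with shared noise.

At $\theta=1/2$, our two-genome process is the bold play of Dubins and Savage [3], whose singular success probability is well known. Singular survival probabilities arise in another gambling process in [9]. Our description by stocks resembles the eating procedure of Bogomolnaia and Moulin [2].

The regularity of Bernoulli convolutions at a fixed parameter has a long history [4, 18, 10, 17, 16], and Corollary 4.7 obtains its arithmetic content from that literature. Closest to Theorem 4.3 is the work of Bandt [1], who studies the unbiased measures jointly in position and parameter. He describes the curves $\theta\mapsto S_b(\theta)$ and the crossing of increasing and decreasing families of them. Our Step 2 is in the spirit of Garsia's use of algebraic integers of norm 2 to exclude coincidences [6]. To our knowledge, the nowhere-monotonicity theorem and the reduction to pairs are new.

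## 7. CONCLUSIONS

Sharing evaluations between copies of a genome changes truncation selection from a quantile optimizer into a random choice. Without mutation, the choice between two genomes is governed exactly by a Bernoulli convolution. From equal shares, very gentle selection finds the better genome with high probability, but there is no subinterval of $(1/2,p)$ on which gentler selection is consistently more reliable. For many genomes, with every ranking possible, the pairwise measures decide whether win probabilities are singular or absolutely continuous.

Our argument does not cover $\theta\ge p$, where the exponent $\log p/\log\theta$ is at least 1. We do not know whether reliability is monotone on any interval there. It would also be useful to determine the size of the largest reversal, and how much of this structure survives mutation or several shared evaluations per generation.
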